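# AN INTEGRALITY THEOREM FOR DISTRIBUTION NETWORKS: TRACKING A FRACTIONAL FLOW WITH POLYLOGARITHMIC DEVIATION

Claude

*Autonomous unpublished manuscript*

Proportional splitting destroys the integrality property of ordinary network flows. We show that the property survives when a network is operated repeatedly. Every real circulation on $m$ arcs admits an infinite sequence of integral roundings whose partial sums stay within $O(\log^2 m)$ of the corresponding multiples of the circulation. The bound holds on every arc and depends neither on the flow values nor on the number of periods. For rational data, any given term of the sequence can be computed in polynomial time. Consequently, a feasible flow of a distribution network with integral capacities and demands can be shipped in whole units, with all splitting ratios met cumulatively up to $O(\log^2 m)$ units. A deviation of order $\log m$ is sometimes unavoidable.

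*Keywords:* Network flow; Distribution network; Integrality; Just-in-time sequencing; Discrepancy

## 1 INTRODUCTION

An ordinary network flow problem with integral data can be solved in whole units [1]. Fang and Qi [6] extended the ordinary model to manufacturing processes. In their *distribution networks*, certain nodes divide the incoming flow in fixed ratios. They asked whether the classical theory carries over to this setting, and whether strongly polynomial algorithms exist. The second question is now answered by the strongly polynomial algorithms for general linear programming; see [10] and the work of OpenAI described there.

This paper concerns the first question, and specifically the integrality theorem. In its usual form the theorem fails at once, since a node cannot halve one indivisible unit. A plant runs for many periods, however, and may route its units differently in each. How closely can the accumulated shipments follow a fixed fractional plan, on all arcs and at all times?

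We prove that a deviation of $O(\log^2 m)$ units is always attainable in a network with $m$ arcs, and that $\Omega(\log m)$ is sometimes necessary. The upper bound holds for every circulation in every directed graph. In particular, every doubly stochastic matrix of order $n$ can be tracked forever by permutation matrices with deviation $O(\log^2 n)$.

Questions of this kind arise in just-in-time sequencing [9] and switch scheduling [5,14]. For a single splitting node, Tijdeman [15] obtained deviation less than one. Applying his theorem to a decomposition into integral flows gives $O(m)$ in general, and a similar method gives $O(n^2)$ for doubly stochastic matrices [5]. Vector balancing [3] gives order $\sqrt m$ times a factor that grows with the number of periods. Repeated halving [8,14] gives $O(\log t)$ over $t$ periods, or $O(\log Q)$ when the flow has common denominator $Q$. But ratios multiply along paths, so $\log Q$ can be of order $m$ even if every ratio is $1/2$. To our knowledge, no bound of order $o(\sqrt m)$ valid for all flows and all times was known.

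The main theorem is stated in Section 2. In Section 3, we construct cycles with small overlap, which will carry the rounding errors. Section 4 develops three operations on contracted networks. These are combined in Section 5 into a method that rounds the slow arcs first and the fast arcs last. The main theorem is proved in Section 6. Applications and lower bounds appear in Section 7, and open questions in Section 8.

## 2 FLOWS AND INTEGRAL SCHEDULES

Let $G=(N,A)$ be a directed graph with at most $m$ arcs, where $m\ge2$. Loops and parallel arcs are allowed. Throughout,
$$h:=\lceil\log_2(2m)\rceil\ge 2 .$$

A *circulation* is a vector in $\mathbb R^A$, of arbitrary signs, with zero net inflow at every node. A *cycle* is a simple cycle whose arcs may be traversed in either direction, and we identify it with its vector in $\{0,\pm1\}^A$. It is *directed* if this vector is nonnegative. Paths, forests and components ignore directions unless stated otherwise. Absolute values and inequalities of vectors are taken entrywise.

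A *rounding* of a circulation $x$ is an integral circulation $f$ with $\lfloor x\rfloor\le f\le\lceil x\rceil$. It agrees with $x$ wherever $x$ is integral. We use two classical facts [1].

**(F1)** Every circulation is a convex combination of at most $m+1$ of its roundings.

**(F2)** Every circulation is a positive combination of at most $m$ cycles, each of which agrees with it in sign on all arcs of that cycle.

An *integral schedule* for $x$ is a sequence $f_1,f_2,\ldots$ of roundings of $x$. Its *deviation* is
$$\sup_{t\ge1}\ \|f_1+\cdots+f_t-tx\|_\infty .$$
For example, suppose one unit per period is to be divided between two arcs in the ratio $1:2$. Using the arcs in the order $2,1,2,2,1,2,\ldots$ gives deviation $1/3$.

**THEOREM 2.1 (Integral Schedules)** *Let $x$ be a circulation of $G$. Then,*

(i) *$x$ has an integral schedule of deviation at most $127h^2$;*

(ii) *for every cost vector $c$, it has an integral schedule of deviation at most $254h^2$ such that $c^T(f_1+\cdots+f_t)\le t\,c^Tx$ for all $t$;*

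(iii) *if $x$ is rational, the schedule in* (i) *can be chosen so that $f_t$ is computable in deterministic time polynomial in $\log t$ and the encoding length of $G$ and $x$.*

We have not tried to optimize the constants.

## 3 CYCLES WITH SMALL OVERLAP

The *cycle rank* of a graph is the number of its arcs outside a spanning forest. We need a weighted form of a known girth estimate [4].

**LEMMA 3.1** *Suppose a subgraph of $G$ has cycle rank $k\ge1$ and nonnegative arc weights of total $W$. Then it contains a cycle of weight at most $2hW/k$.*

*Proof* Among its subgraphs of positive cycle rank without isolated nodes, choose one that minimizes the ratio of weight to cycle rank, and subject to this has the fewest arcs. Let its ratio be $r\le W/k$ and its cycle rank be $k'$. It is connected and has no node of degree one. If $k'=1$, it is a cycle of weight $r$.

If $k'\ge2$, suppress the nodes of degree two, adding the weights of merged arcs. The resulting multigraph has minimum degree at least three, so it has at most $2k'-2<2^h$ nodes. Each edge has weight at most $r$, because deleting a heavier edge would lower the ratio. There is a cycle with at most $2h$ edges, since otherwise at least $3\cdot2^h-2$ nodes would lie within distance $h$ of any node. This cycle has weight at most $2hr$. ■

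Now fix an ordering of $A$. Call an arc *closing* if its ends are joined by a path, possibly empty, of earlier arcs. The other arcs form a spanning forest.

**THEOREM 3.2 (Ordered Cycles)** *For each closing arc $e$, one can choose a cycle $Z_e$ consisting of $e$ and earlier arcs, so that every arc lies on at most $4h^2$ of the chosen cycles.*

Freedman and Hastings [7] proved a bound of this order for cycle bases when the ordering is not prescribed. The counting below follows the analysis of the greedy Steiner algorithm in [2], and the last step is randomized rounding [11].

*Proof* Take nonnegative arc weights of total one. For a closing arc $e$, let $d_e$ be the least weight of a cycle consisting of $e$ and earlier arcs.

Add the $k$ closing arcs with the largest values $d_e$ to the forest of non-closing arcs. This subgraph has cycle rank $k$. The latest arc of any of its cycles is closing, and hence is one of these $k$ arcs. By Lemma 3.1, the $k$th largest value $d_e$ is at most $2h/k$. Therefore
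$$\sum_e d_e\le 2h\sum_{k=1}^m\frac1k\le2h^2 .$$

This holds for all such weights. By the minimax theorem, there are probability distributions for the cycles $Z_e$ under which the number $L_a$ of cycles through any arc $a$ has expectation at most $2h^2$. Draw the cycles independently from these distributions. Then
$$\mathbb E\sum_a2^{L_a}=\sum_a\prod_e\bigl(1+\Pr[a\in Z_e]\bigr)\le m\exp(2h^2). \tag{3.1}$$
Hence some outcome has $L_a\le h+3h^2\le4h^2$ for all $a$. ■

## 4 CONTRACTED NETWORKS

For $B\subseteq A$, let $G/B$ be obtained by shrinking each component of $(N,B)$ to a node and deleting the arcs of $B$. A circulation of $G$ restricts to a circulation of $G/B$.

In this section, $B'\subseteq B$ are two initial segments of the ordering. The arcs of $B\setminus B'$ are called *new*. Let $U\subseteq B$ be the union of the cycles $Z_e$ over the new closing arcs, and let $\chi$ be its indicator vector. Let $Y$ be the space of circulations of $G/B'$ supported on the new arcs.

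Choose a spanning forest $\Gamma$ of $(N,B')$ that contains a spanning forest of $(N,U\cap B')$. Each $y\in Y$ extends uniquely to a circulation $\hat y$ of $G$ supported on the new arcs and $\Gamma$. We call $\hat y$ the *lift* of $y$. It depends linearly on $y$.

An arc $a\in\Gamma$ divides its tree into two parts. If $X_a$ is the node set of the part containing the tail of $a$, then
$$\hat y_a=\text{the net inflow of }y\text{ into }X_a. \tag{4.1}$$
Thus $\|\hat y\|_\infty\le\|y\|_1$, and $\hat y$ is integral when $y$ is. A simple directed path or cycle of $G/B'$ has at most one head and at most one tail in each tree of $\Gamma$. Its net inflow into $X_a$ is therefore $0$ or $\pm1$.

**LEMMA 4.1** *Every lift is supported on $U$.*

*Proof* Go through the closing arcs of $B$ from last to first, subtracting from $\hat y$ the multiple of $Z_e$ that cancels the current entry at $e$. What remains is a circulation on a forest, and hence is zero. So $\hat y$ is a linear combination of the cycles $Z_e$ with $e\in B$.

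Dropping the terms with $e\in B'$ changes no entry on a new arc, and leaves an extension of $y$ supported on $U$. Reroute its flow on $U\cap B'$ along the chosen spanning forest of $U\cap B'$. The result is still supported on $U$, and equals $\hat y$ by uniqueness. ■

A *$B$-jump* is a circulation with entries in $\{0,\pm1\}$ that either is zero or restricts to a directed cycle of $G/B$.

**LEMMA 4.2 (Three Operations)** *Assume that every component of $(N,B)$ is strongly connected.*

(i) *If a circulation $P$ is integral outside $B$, there is a circulation $P'$ that is integral outside $B'$ and satisfies $|P'-P|\le\chi$. If $P=0$, we may take $P'=0$.*

(ii) *If $z$ is a $B$-jump, there is a $B'$-jump $z'$ that agrees with $z$ outside $B$ and satisfies $|z'|\le|z|+\chi$.*

(iii) *If $y\in Y$ is nonnegative and integral and $\|\hat y\|_\infty\le1$, then $y=c_1+\cdots+c_r$ for directed cycles $c_j$ of $G/B'$, where $r\le m$ and*
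$$|\hat c_1+\cdots+\hat c_j|\le3\chi\qquad\text{for all }j .$$

*Proof* (i) Let $Q$ be a rounding of $P$. Then $P-Q$ vanishes outside $B$, so its restriction $y$ to the new arcs belongs to $Y$. Let $R$ be a rounding of $\hat y$, and put $P'=P+R-\hat y$. By Lemma 4.1, $|P'-P|\le\chi$. On the new arcs $P'=Q+R$, and outside $B$ we have $P'=P$.

(ii) If $z=0$, take $z'=0$. Otherwise, the directed cycle of $G/B$ given by $z$ visits each component of $(N,B)$ at most once. Each component remains strongly connected when $B'$ is contracted. Join the entry to the exit in each visited component by a simple directed path of $G/B'$, possibly empty. This gives a directed cycle $c'$ of $G/B'$ that agrees with $z$ outside $B$.

The restriction $y$ of $c'-z$ to the new arcs lies in $Y$. The circulation $z+\hat y$ equals $c'$ outside $B'$, and is supported on $\operatorname{supp}z\cup U$. Decompose it by (F2), and let $z'$ be a cycle of the decomposition that contains an arc of $c'$. The restriction of $z'$ to $G/B'$ is a nonzero $0$–$1$ circulation supported on $c'$, so it equals $c'$. Thus $z'$ has the required properties.

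(iii) Split $\hat y$ into arc-disjoint cycles that agree with it in sign, and traverse them one after another. Each appears in $G/B'$ as a closed directed walk. Along this walk, maintain a simple path by cutting off a directed cycle whenever a node of the current path is revisited. Let $c_1,\ldots,c_r$ be the cycles cut off, in order. They partition the support of $y$, so $r\le m$.

Consider the moment just after $c_j$ is cut off. Let $g$ be the signed vector of all arcs traversed so far, including those of $\Gamma$, and let $\pi$ be the remaining path in $G/B'$. On the new arcs,
$$c_1+\cdots+c_j=g-\pi .$$

Fix $a\in\Gamma$. Since $g$ consists of cycles and one path, its net inflow into $X_a$ is $0$ or $\pm1$. The only arc of $\Gamma$ with exactly one end in $X_a$ is $a$, and $|g_a|\le1$. So the new arcs of $g$ contribute at most two in absolute value. The path $\pi$ contributes at most one. The claim follows from (4.1) and Lemma 4.1. ■

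## 5 A MONOTONE ROUNDING METHOD

The main work is to prove the following version of our result in continuous time.

**THEOREM 5.1 (Monotone Rounding)** *Let $x\ge0$ be a circulation. There are integral circulations $F(t)$, for real $t\ge0$, that vanish wherever $x$ does, are nondecreasing in $t$, and satisfy*
$$F(0)=0,\qquad\|F(t)-tx\|_\infty\le125h^2 .$$

We group the arcs by their flow rates and make the groups integral one at a time, starting with the slowest. The errors made for one group are confined to its set $U$, and by Theorem 3.2 each arc lies in few of these sets. A unit already scheduled on slow arcs keeps its time, while its route through faster arcs is settled later.

Put
$$K=2^{5h},\qquad M=2^{8h},\qquad \ell=15h,\qquad\lambda=1/\ell,\qquad\Delta=62h^2 .$$
Since $h\ge2$ and $2m\le2^h$, we have
$$K\ge2\Delta,\qquad 2Km^2M\le2^\ell,\qquad M^2=2^{\ell+h}. \tag{5.1}$$

Call $x$ *separated* if it is a positive combination of at most $m$ directed cycles, each with a coefficient in $[M^{-2b},M^{1-2b})$ for some $b\in\{1,\ldots,q\}$. We call $b$ the *level* of the cycle. The number $q$ is unrestricted.

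Assume for now that $x$ is separated, and delete the arcs on which it vanishes. Let $A_b$ be the union of the cycles of level at most $b$, so that $A_0=\emptyset$ and $A_q=A$. Every component of $(N,A_b)$ is strongly connected. With $\tau_b:=KM^{2b}$, we have
$$K\le\tau_bx_e\le KmM\qquad\forall e\in A_b\setminus A_{b-1}. \tag{5.2}$$

Order the arcs so that every $A_b$ is an initial segment, and apply Theorem 3.2. Let $\chi_b$ be the vector $\chi$ of Section 4 for $B=A_b$ and $B'=A_{b-1}$, and put $\chi_0=0$. Then
$$\chi_1(e)+\cdots+\chi_q(e)\le4h^2\qquad\forall e\in A. \tag{5.3}$$

We measure errors by a weighted form of Spencer's hyperbolic cosine potential [13]. For $0\le s\le8$, define
$$\Phi_{b,s}(E,z):=\sum_{e\in A}\cosh(\lambda E_e)\,\exp\Bigl(\lambda\Bigl[\,|z_e|-s\chi_b(e)-8\sum_{j>b}\chi_j(e)\Bigr]\Bigr).$$
It is convex in $E$ and nonincreasing in $s$. Also, $\Phi_{b,8}=\Phi_{b-1,0}$.

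**LEMMA 5.2** *Whenever all second subscripts lie in $[0,8]$, the following hold.*

(i) *If $|v|\le\alpha\chi_b$ and $|z'|\le|z|+\beta\chi_b$, with $\alpha,\beta\ge0$, then $\Phi_{b,s+\alpha+\beta}(E+v,z')\le\Phi_{b,s}(E,z)$.*

(ii) *Both $\Phi_{b,s}(E,0)$ and $\Phi_{b,s}(E+z,0)$ are at most $\Phi_{b,s}(E,z)$.*

(iii) *If $|v|\le\chi_b$, then at least one of the two values $\Phi_{b,s+\lambda}(E\pm v,0)$ is at most $\Phi_{b,s}(E,0)$.*

(iv) *If $\Phi_{b,s}(E,0)\le3m$, then $\|E\|_\infty\le\Delta$.*

*Proof* Parts (i) and (ii) follow from $\cosh(u+w)\le\exp(|w|)\cosh u$. For (iii), the mean of the two numbers $\cosh(\lambda E_e\pm\lambda v_e)$ is $\cosh(\lambda E_e)\cosh(\lambda v_e)$, and $\cosh(\lambda v_e)\le\exp(\lambda^2\chi_b(e))$. For (iv), a single term of the sum and (5.3) give
$$|E_e|\le\ell\ln(6m)+32h^2\le30h^2+32h^2=\Delta. \qquad ■$$

A *plan of level $b$* assigns a circulation $P_t$ and an $A_b$-jump $z_t$ to each $t\in\{0,\tau_b,2\tau_b,\ldots\}$, such that

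(a) $P_0=0$, and every $P_t$ is integral outside $A_b$;

(b) $P_{t+\tau_b}=P_t+z_t$ outside $A_b$;

(c) $\Phi_{b,0}(P_t-tx,z_t)\le m$.

Here $P_t$ represents the accumulated flow just before time $t$, and $z_t$ is shipped at time $t$. The choice $P_t=tx$, $z_t=0$ is a plan of level $q$.

The following procedure lowers the level by one. It uses the notation of Section 4 with $B=A_b$ and $B'=A_{b-1}$. Each time interval in it has a starting value $Q_0$ and an ending value $Q_1$. The *increment* $y$ of the interval is the restriction of $Q_1-Q_0$ to the new arcs.

**ALGORITHM 5.1 (Refine a Plan)** *Let $(P_t,z_t)$ be a plan of level $b\ge1$.*

*Step 1* At each multiple $t$ of $\tau_b$, replace $(P_t,z_t)$ by the pair $(P'_t,z'_t)$ given by Lemma 4.2(i) and (ii). Give the interval $[t,t+\tau_b]$ the starting value $P'_t+z'_t$ and the ending value $P'_{t+\tau_b}$.

*Step 2* For $i=1,\ldots,\ell$, bisect every current interval as follows. Take a rounding $R$ of $\hat y/2$. At the midpoint $t$, choose
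$$Q=\tfrac12(Q_0+Q_1)\pm\bigl(R-\tfrac12\hat y\bigr) \tag{5.4}$$
with the sign that minimizes $\Phi_{b,2+i\lambda}(Q-tx,0)$. Assign the pair $(Q,0)$ to $t$. Use $Q$ as the ending value of the left half and the starting value of the right half.

*Step 3* By (5.1), each interval now has the form $[t_0,t_0+2^h\tau_{b-1}]$. Write its increment as $c_1+\cdots+c_r$ by Lemma 4.2(iii), and put $c_j=0$ for $j>r$. For $j=1,\ldots,2^h-1$, with $\theta=j/2^h$, assign to the time $t_0+j\tau_{b-1}$ the pair
$$P=(1-\theta)Q_0+\theta Q_1-\theta\hat y+\hat c_1+\cdots+\hat c_{j-1},\qquad z=\hat c_j. \tag{5.5}$$

**THEOREM 5.3** *Algorithm 5.1 is well defined and produces a plan of level $b-1$.*

*Proof* The *error* of a value $Q$ at time $t$ means $Q-tx$. We examine the three steps in turn.

*Step 1.* Lemmas 4.2 and 5.2(i) give
$$\Phi_{b,2}(P'_t-tx,z'_t)\le m .$$
By Lemma 5.2(ii) and (iv), the errors $E$ at both ends of each interval satisfy $\Phi_{b,2}(E,0)\le m$ and $\|E\|_\infty\le\Delta$.

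The values $Q_0$ and $Q_1$ are integral outside $A_{b-1}$. They agree outside $A_b$ by (b), because Step 1 changes nothing there. Hence $y$ is an integral vector of $Y$. Each $y_e$ is within $2\Delta$ of $\tau_bx_e$. By (5.1) and (5.2),
$$0\le y_e\le2KmM,\qquad\|\hat y\|_\infty\le\|y\|_1\le2^\ell .$$

*Step 2.* We claim that after round $i$ every interval has the following three properties.

1. Its two end values are integral outside $A_{b-1}$ and agree outside $A_b$.
2. Its increment satisfies $y\ge0$ and $\|\hat y\|_\infty\le2^{\ell-i}$.
3. The errors at its ends satisfy $\Phi_{b,2+i\lambda}(E,0)\le m$.

We have just proved this for $i=0$. Suppose it holds after round $i-1$.

The integral circulations $R$ and $\hat y-R$ are supported within the support of $\hat y$, so they are the lifts of their restrictions to the new arcs. They are nonnegative on the new arcs, and their entries have absolute value at most $2^{\ell-i}$. By (5.4), their restrictions are the increments of the two halves, in one order or the other. Outside $A_b$ we have $Q=Q_0=Q_1$. This proves properties 1 and 2.

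The error of $\frac12(Q_0+Q_1)$ at the midpoint is the mean of the two end errors. Moreover, $|R-\hat y/2|\le\chi_b$ by Lemma 4.1. Convexity and Lemma 5.2(iii) give property 3.

*Step 3.* We now have $\|\hat y\|_\infty\le1$, so Lemma 4.2(iii) applies. Since $\ell\lambda=1$, the end errors satisfy $\Phi_{b,3}(E,0)\le m$.

By (4.1) and Lemma 4.1, each $\hat c_j$ is an $A_{b-1}$-jump with $|\hat c_j|\le\chi_b$. Outside $A_{b-1}$, formula (5.5) reads
$$P=Q_0+c_1+\cdots+c_{j-1},\qquad z=c_j .$$
As $r\le m\le2^h-1$, these values lead from $Q_0$ to $Q_1$. Conditions (a) and (b) therefore hold at level $b-1$.

The error of $P$ in (5.5) differs from a convex combination of the end errors by a vector bounded by $4\chi_b$. By convexity and Lemma 5.2(i), with $\alpha=4$ and $\beta=1$,
$$\Phi_{b,8}(P-tx,z)\le m .$$
The pairs assigned in Steps 1 and 2 satisfy the same inequality, because $\Phi_{b,s}$ is nonincreasing in $s$. This is condition (c) at level $b-1$. ■

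*Proof of Theorem 5.1* First let $x$ be separated. Applying Algorithm 5.1 for $b=q,\ldots,1$ gives a plan of level zero. In this plan every $P_t$ is integral, and $P_{t+K}-P_t$ is zero or a directed cycle of $G$. By Lemma 5.2, $\|P_t-tx\|_\infty\le\Delta$. Put $F(t)=P_{K\lfloor t/K\rfloor}$. Since $K\|x\|_\infty\le Km/M\le1$, its error is at most $\Delta+1$. By a change of time scale, the same bound holds for any positive multiple of a separated circulation.

Now let $x\ge0$ be arbitrary, and decompose it into directed cycles by (F2). Each coefficient lies in $[M^{-j},M^{1-j})$ for a unique integer $j$. Grouping the cycles by the parity of $j$ writes $x$ as a sum of two circulations. Each nonzero part becomes separated when multiplied by a suitable power of $M$. The sum of the two functions $F$ has error at most $2\Delta+2\le125h^2$. ■

## 6 CONSTRUCTION OF THE SCHEDULE

It remains to make the shipment of each single period a rounding of $x$.

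*Proof of Theorem 2.1* (i) In a decomposition given by (F1), some rounding $g$ has coefficient at least $1/(m+1)$. Reverse the arcs on which $x<g$. Then $x-g$ becomes a circulation $x'$ with
$$0\le x'_e\le1-\frac1{m+1}\qquad\forall e\in A .$$
An integral schedule for $x'$ gives one for $x$ with the same deviation, by undoing the reversals and adding $g$ to every term.

Apply Theorem 5.1 to $x'$, and put $J=2^{7h}$. Then $J\ge250h^2(m+1)$. For each integer $j\ge0$, the circulation $y=F((j+1)J)-F(jJ)$ is integral, vanishes wherever $x'$ does, and satisfies
$$0\le y_e\le Jx'_e+250h^2\le J .$$

Distribute $y$ over the periods $jJ+1,\ldots,(j+1)J$ by repeated halving. That is, give a rounding of $y/2$ to the first half of these periods and the rest to the second half, and continue within each half. After $7h$ rounds, each period receives a $0$–$1$ circulation that vanishes wherever $x'$ does. This is a rounding of $x'$.

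The accumulated error at a new midpoint differs from the mean of the errors at the two ends by at most $1/2$ on each arc. Hence the deviation is at most $125h^2+7h/2\le127h^2$.

(ii) For the schedule in (i), the numbers $\varepsilon(t)=c^T(f_1+\cdots+f_t-tx)$ are bounded. Choose times $t_j$ with $\varepsilon(t_j)\to\sup_t\varepsilon(t)$. The shifted schedule $f_{t_j+1},f_{t_j+2},\ldots$ has deviation at most $254h^2$. Its excess cost at any time is at most $\sup_t\varepsilon(t)-\varepsilon(t_j)$. There are only finitely many roundings of $x$, so a subsequence of these shifted schedules converges term by term. The limit has both required properties.

(iii) The decompositions (F1) and (F2) can be computed in polynomial time. The distributions in Theorem 3.2 come from a linear program that sends one unit between the ends of each closing arc, through earlier arcs used in either direction. After decomposing these flows into paths, we select the cycles by the method of conditional expectations applied to (3.1). The number $q$ is polynomial in the encoding length.

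Make all remaining choices by fixed deterministic rules. Two consecutive pairs of the plan of level $b-1$ depend only on the two enclosing pairs of level $b$. They are obtained by Step 1, by $\ell$ nested bisections, and by Step 3 on one interval. Each level multiplies the common denominator by at most $2^{\ell+h}$, and all errors stay bounded by $\Delta$. So all numbers have polynomial length.

The only nonrational operation is the comparison in Step 2. We evaluate the two potentials accurately enough to choose one within a factor $1+1/(q\ell)$ of the smaller. Over all $q\ell$ rounds, the bound $m$ in (c) then grows by a factor less than three. Lemma 5.2(iv) still applies, so all estimates remain valid. Finally, $f_t$ is obtained from two values of $F$ and $7h$ halvings. ■

## 7 DISTRIBUTION AND ASSEMBLY NETWORKS

A distribution network [6] has a source $s$ with supply $x_s\le u_s$, termination nodes $j$ with deliveries $x_j\ge d_j$, and arc flows $0\le x_{ij}\le u_{ij}$. Flow is conserved at all other nodes. Some of these are *$D$-nodes*. A $D$-node $i$ has one entering arc $(i^*,i)$, and its leaving arcs satisfy
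$$x_{ij}=k_{ij}x_{i^*i},\qquad k_{ij}>0,\qquad\sum_jk_{ij}=1 .$$
Let $m$ count the arcs, including one supply arc for $s$ and one delivery arc for each termination node.

**THEOREM 7.1 (Integrality for Distribution Networks)** *Suppose the demands and all finite capacities are integers. Let $x$ be a feasible flow and $c$ a cost vector. There are integral flows $f_1,f_2,\ldots$, with sums $X(t)=f_1+\cdots+f_t$, such that for every $t$,*

(i) *$f_t$ is nonnegative, conserves flow, respects all capacities and meets all demands;*

(ii) *$\|X(t)-tx\|_\infty\le254h^2$;*

(iii) *$|X_{ij}(t)-k_{ij}X_{i^*i}(t)|\le508h^2$ on every arc leaving a $D$-node;*

(iv) *$c^TX(t)\le t\,c^Tx$.*

*If the network is acyclic and $x_s=1$, each $f_t$ is a single path from $s$ to a termination node.*

*Proof* Attach the supply and delivery arcs to one additional node, so that $x$ becomes a circulation. Apply Theorem 2.1(ii), which gives (ii) and (iv). A rounding preserves integral bounds, which gives (i). Part (iii) follows from (ii), since $x$ satisfies the ratios and $k_{ij}\le1$. An integral flow of value one in an acyclic network is a path. ■

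In particular, $x$ may be an optimal solution of the minimum distribution cost problem of [6]. The same argument applies to assignments.

**COROLLARY 7.2** *For every doubly stochastic matrix $S$ of order $n\ge2$, there are permutation matrices $\Pi_1,\Pi_2,\ldots$ such that every entry of $\Pi_1+\cdots+\Pi_t-tS$ is $O(\log^2n)$ in absolute value, uniformly in $S$ and $t$.*

*Proof* Send $S_{ij}$ from row node $i$ to column node $j$. An additional node sends one unit to each row node and receives one from each column node. The roundings of this circulation give permutation matrices, so Theorem 2.1(i) applies with $m=n^2+2n$. ■

We next show that the deviation must grow with the network.

**THEOREM 7.3** *For every $n\ge2$, there is an acyclic distribution network with $O(n)$ arcs and a flow $x$ of value one such that every sequence of source-to-termination paths has deviation $\Omega(\log n)$ from $x$.*

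*Proof* Arrange $D$-nodes $1,\ldots,n-1$ in a chain fed by the source. Node $i$ sends the fraction $1/(n-i+1)$ to termination node $i$ and passes the rest along the chain. The chain ends at termination node $n$. Thus each termination node receives $1/n$.

Suppose the $p$th path ends at $a_p$, and the deviation is $\delta$. The arcs of the chain show that
$$\bigl|\#\{p\le t:a_p\le i\}-ti/n\bigr|\le\delta\qquad\text{for }0\le t,i\le n .$$
Consider the $n$ points $\bigl((p-\frac12)/n,\ (a_p-\frac12)/n\bigr)$, $p\le n$. The number of them in any box $[0,\alpha)\times[0,\beta)$ of the unit square is within $\delta+1$ of $n\alpha\beta$. By Schmidt's theorem [12], for any $n$ points in the unit square, some such box has a count that differs from $n\alpha\beta$ by $\Omega(\log n)$. ■

The assembly networks of [6] behave differently. There, a *$C$-node* combines several inputs in fixed proportions to make one unit of output.

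**THEOREM 7.4** *Let $n\ge2$ be a power of two. There is an assembly network with $2n+1$ nodes, and a flow $x$ of output one, with the following property. Any sequence of nonnegative integral flows of output one, each satisfying the assembly proportions exactly, deviates from $x$ by at least $\sqrt n/4$ in the accumulated supply of some source.*

*Proof* We use the standard Hadamard example. Let $H$ be a Hadamard matrix of order $n$ whose first row and column consist of ones. Take $n$ sources and $n$ $C$-nodes, with all $C$-nodes feeding one termination node. The $j$th $C$-node needs one unit from source $i$ precisely when $H_{ij}=1$. Let $x$ produce $1/n$ at each $C$-node.

Each integral flow uses exactly one $C$-node. Suppose the $j$th is used $v_j$ times in the first $n/2$ periods, and put $w_j=v_j-\frac12$. Then $\sum_jw_j=0$, so the error at source $i$ is $(Hw)_i/2$. Since $|w_j|\ge\frac12$, we have $\|Hw\|_2^2=n\|w\|_2^2\ge n^2/4$. Hence some error is at least $\sqrt n/4$ in absolute value. ■

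## 8 FINAL REMARKS

We have shown that any fixed circulation can be followed indefinitely by its integral roundings, with a deviation that is polylogarithmic in the size of the network. This gives distribution networks a counterpart of the classical integrality theorem. Our upper and lower bounds differ by a factor of order $\log m$. Two questions remain open here:

(1) Can the deviation in Theorem 2.1 be reduced to $O(\log m)$?

(2) Does a polylogarithmic bound hold for every totally unimodular system? Our proofs of Lemmas 3.1 and 4.2(iii) depend on the underlying graph.
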